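# Decoupled Linear Bandits with Logarithmically Many Oracle Calls: Optimality and Best-of-Both-Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider decoupled bandits with linear losses in $\mathbb R^d$, in which the learner pays for one action and receives feedback on another. The actions available for exploitation can be reached only through a linear optimization oracle. Follow-the-Perturbed-Leader (FTPL) calls this oracle once per round, and its lazy variant calls it about $\sqrt T$ times in $T$ rounds. We show that $\mathrm{poly}(d)\log T$ calls *in total* suffice, even against an adaptive adversary. Given a suitable fixed exploration design, our policy is within a universal constant of the asymptotic minimax regret, for every pair of exploration and exploitation sets. An anytime version makes $\mathrm{poly}(d)\log^2T$ calls and also has constant regret in the stochastic regime. Conversely, $\Omega(d\log T/\log d)$ calls are needed even for regret $T^{3/4}$. The main tool is a surrogate for Euclidean projection, which also gives logarithmic oracle complexity for online convex optimization and for standard adversarial linear bandits.

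## 1 Introduction

In a standard bandit problem, a single action determines both what the learner pays and what it learns. Some systems separate the two. A radio can sense one channel while transmitting on another, and a router can probe one path while sending traffic along a second. Avner et al. (2012) modeled this as the *decoupled* bandit problem.

With $K$ arms, Rouyer and Seldin (2020) obtained a Best-of-Both-Worlds (BOBW) guarantee: $O(\sqrt{KT})$ adversarial pseudo-regret together with stochastic regret independent of $T$. Jin et al. (2023) sharpened the stochastic bound. These policies solve a convex program in each round. Kim, Lee and Oh (2026) obtained BOBW guarantees with an FTPL policy, whose exploitation step only finds the best arm for a perturbed loss vector.

When the actions are paths, matchings or schedules, finding the best action is itself the expensive step. It is then treated as an oracle, and efficiency is measured by the number of oracle calls. In stochastic problems very few calls are needed: polylogarithmically many in $T$ for linear bandits (Ito et al., 2019), and doubly logarithmically many for semi-bandits (Kim, Vojnović and Oh, 2025). In adversarial problems, all methods known to us for general action sets make polynomially many calls in $T$, even with full information. This gap looks natural, because an adversary can change the leader throughout the game. We therefore ask:

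> *How many optimization problems must a decoupled learner solve in order to attain optimal adversarial regret?*

**Contributions.** We show that the answer is logarithmic in $T$. The learner acts only on a short list of earlier oracle answers. An adversary can force this list to be renewed, but only by letting the learner get ahead of the fixed comparators. We measure this lead by a determinant, which grows geometrically with each renewal and is at most $T^{O(d)}$. Our results are the following.

- We give a policy with regret $O(\gamma\sqrt T)$ and $\mathrm{poly}(d)\log T$ oracle calls, where $\gamma$ is the Gaussian width of the exploitation set under the exploration design (Theorem 3.2).
- An anytime version also has regret $O(\gamma^2/\Delta_{\min}+\gamma d^2)$ in the stochastic regime, with $\mathrm{poly}(d)\log^2T$ calls (Theorem 3.3).
- The logarithmic number of calls is necessary (Theorem 3.4). For the best design, unlimited calls improve the asymptotic regret by at most a universal constant (Theorem 3.5).

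The technique extends beyond decoupled feedback. With $\mathrm{poly}(d)\log T$ calls, it gives regret $2\sqrt T+2$ in online convex optimization and $\mathrm{poly}(d)\sqrt T\log^{3/2}T$ in standard linear bandits (Section 4).

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $G$ for a standard Gaussian vector. Throughout, $T\ge2$. Constants denoted by $C$ or hidden in $O(\cdot)$ are universal unless stated otherwise. We assume exact real arithmetic.

### 2.1 Problem setting

There is a compact exploration set $\mathcal X$ spanning $\mathbb R^d$ and a compact exploitation set $\mathcal Z\subset\mathbb R^d$. They may differ, as in transductive linear bandits (Fiez et al., 2019). The learner accesses $\mathcal Z$ through an oracle
$$\mathsf O(c)\in\arg\max_{z\in\mathcal Z}\langle z,c\rangle,$$
and exploits only actions that the oracle has returned. Let $h(c)=\max_{z\in\mathcal Z}\langle z,c\rangle$.

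At the start of round $t$, the environment fixes a vector $\ell_t$ and, for each $x\in\mathcal X$, a distribution on $[-1,1]$ with mean $\langle x,\ell_t\rangle$. The learner exploits $z_t\in\mathcal Z$ and incurs $\langle z_t,\ell_t\rangle$. It also explores $x_t\in\mathcal X$ and observes a draw $y_t$ from the distribution of $x_t$. The regret is
$$\mathrm{Reg}(T)=\mathbb E\Big[\max_{z\in\mathcal Z}\sum_{t=1}^T\langle z_t-z,\ell_t\rangle\Big].$$
Since the maximum is inside the expectation, this quantity dominates the pseudo-regret.

In the *adversarial regime*, the environment may use the entire past, including the learner's earlier random draws. In the *stochastically constrained adversarial (SCA) regime*, there are also $z^*\in\mathcal Z$ and $\Delta_{\min}>0$ with $\langle z-z^*,\ell_t\rangle\ge\Delta_{\min}$ for all $t$ and all $z\ne z^*$. This includes stochastic problems on a finite set with a unique optimum.

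A *design* is a distribution $\lambda$ on $\mathcal X$ for which $A_\lambda=\mathbb E_{x\sim\lambda}[xx^\top]$ is invertible. Define
$$\gamma(\lambda)=\mathbb E\,h(A_\lambda^{-1/2}G),\qquad \gamma^*=\inf_\lambda\gamma(\lambda).$$
Call $\lambda$ *regular* if $x^\top A_\lambda^{-1}x\le2d$ on $\mathcal X$. By Kiefer and Wolfowitz (1960), some design satisfies this with $d$ in place of $2d$. Averaging with it makes any design regular and multiplies its width by at most $\sqrt2$. For finite $\mathcal X=\mathcal Z$, the same design gives $\gamma^*\le\min\{d,\sqrt{2d\log|\mathcal Z|}\}$.

Our policy takes as input a regular design $\lambda$ and a positive number $\gamma\ge\gamma(\lambda)$. Choosing them is an offline task that involves neither $T$ nor the losses, and we do not count its cost.

### 2.2 Previous approaches

FTPL exploits $\mathsf O(-\hat L_{t-1}+\text{noise})$, where $\hat L_{t-1}$ estimates the cumulative loss. It has recently been equipped with adaptive learning rates (Lee et al., 2026) and extended to linear bandits on general sets (Wei, 2026). With full information and an oblivious adversary, Follow-the-Lazy-Leader (Kalai and Vempala, 2005) reduces the expected number of calls to order $\sqrt T$. For adversarial linear bandits, Ito et al. (2019) obtain $\tilde O(\sqrt T)$ regret with $\tilde O(T)$ calls, up to factors polynomial in $d$. Projection-free methods for convex losses obtain regret $O(T^{3/4})$ with $O(T)$ calls and no dependence on $d$ (Hazan and Kale, 2012; Garber and Kretzu, 2022).

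The width $\gamma(\lambda)$ comes from work on stochastic linear bandits (Katz-Samuels et al., 2020; Wagenmaker et al., 2021). Maiti et al. (2026) show that it governs identification with a fixed design, and that adaptive sampling can beat it in the stochastic setting.

*Remark.* For $K$ arms, $\gamma^*$ is of order $\sqrt{K\log K}$. We do not improve the $K$-armed pseudo-regret or running time of Kim, Lee and Oh (2026). Our concern is with sets that cannot be enumerated.

## 3 FTPL with few oracle calls

### 3.1 Technical challenges

The usual way to save calls is to repeat an action until the cumulative loss has moved by about $\sqrt T$. It can move that far $\sqrt T$ times, so this argument stops at $\sqrt T$ calls. Storing a good approximation of $\mathcal Z$ in advance is no better, since accuracy $T^{-1/2}$ can require $T^{\Omega(d)}$ points.

We therefore work with a stored list whose convex hull is a poor approximation of $\mathrm{conv}\,\mathcal Z$. Projecting onto this hull produces a linear inequality that holds on the list but may fail badly on $\mathcal Z$. We choose the list so that the *sum* of these inequalities remains valid on $\mathcal Z$, up to an additive constant.

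### 3.2 Proposed policy

Take $z_0\in\mathcal Z$ from one oracle call and change variables:
$$x\mapsto A_\lambda^{-1/2}x,\qquad \ell\mapsto A_\lambda^{1/2}\ell,\qquad z\mapsto A_\lambda^{-1/2}(z-z_0)/(3\gamma).$$
This divides the regret by $3\gamma$. Since $\mathbb E h(G)\ge|z-z'|/\sqrt{2\pi}$ for all $z,z'\in\mathcal Z$, we now have
$$0\in\mathcal Z,\quad \mathrm{diam}\,\mathcal Z\le1,\quad \mathbb Eh(G)\le1,\quad |\ell_t|^2=\mathbb E_{x\sim\lambda}\langle x,\ell_t\rangle^2\le1.\tag{1}$$

**Exploration.** Draw $x_t\sim\lambda$ independently and set $\hat\ell_t=y_tx_t$. Let $\mathbb E_t$ condition on everything that precedes the draws of $z_t$ and $x_t$, including $\ell_t$. Then
$$\mathbb E_t\hat\ell_t=\ell_t,\qquad \mathbb E_t\hat\ell_t\hat\ell_t^\top\preceq I,\qquad|\hat\ell_t|\le\sqrt{2d}.\tag{2}$$

**Exploitation: surrogate projection.** This component assumes only that $\mathcal Z\subset\mathbb B$. Let $\mathcal Z^+=\mathcal Z+\mathbb B/T$. One oracle call maximizes an affine function over $\mathcal Z^+$, and the maximizer is within $1/T$ of the oracle's answer, which we call its *underlying action*.

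A *frame* is a pair of affine maps $u:\mathbb R^d\to\mathbb R$ and $B:\mathbb R^d\to\mathbb R^d$ such that $u,B_1,\dots,B_d$ form a basis of the affine functions and
$$|B(z)|\le u(z)\quad\text{for all }z\in\mathcal Z^+.$$
The members of a basis have no common zero, so a frame certifies that $u>0$ on $\mathcal Z^+$. Its *potential* $\Psi$ is the logarithm of the absolute determinant of its $(d+1)\times(d+1)$ coefficient matrix. Every affine function $F$ has unique coordinates
$$F=\beta(F)\,u+\langle\alpha(F),B\rangle.$$
Put $\kappa=1/(8d^{3/2})$ and $N=2d\lceil80d^{5/2}\rceil$.

**Lemma 3.1 (Frame operations).** *Let $(u,B)$ be a frame.*

*(a) If $u'=bu+\langle a,B\rangle$ with $|a|<b$, there is an explicit frame $(u',B')$ with potential $\Psi+\frac{d+1}{2}\log(b^2-|a|^2)$.*

*(b) With at most $N$ calls, one can find either a frame $(u,B')$ with potential at least $\Psi+\frac1{24d}$, or a list $S$ of $N$ points of $\mathcal Z^+$ such that, for every affine $F$,*
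$$F\ge0\text{ on }S\quad\Longrightarrow\quad\beta(F)\ge\kappa|\alpha(F)|.\tag{3}$$

*(c) If $u\le U$ on $\mathcal Z^+$, then $\Psi\le(d+1)\log(2UT)$.*

To *round* a frame is to repeat (b) until it returns a list. The procedure $\mathrm{Proj}$ maintains a frame, a list $S$ and an affine function $F$. It starts from $u=1$, $B(z)=z/2$ and $F=0$, and rounds this frame. On input $v$, it sets $\omega=1$ and $w=m=0$, and repeats the following while $\omega>0$.

1. Let $w'$ be the point of $\mathrm{conv}\,S$ nearest to $v$. Let $m'=(v-w')/|v-w'|$, or $m'=0$ if $v=w'$. Let $f(z)=\langle m',w'-z\rangle$.
2. Take the largest $s\le\omega$ with $\beta(F+sf)\le\kappa^2$. Add $sf$ to $F$, $sm'$ to $m$ and $s\underline w'$ to $w$, and subtract $s$ from $\omega$. Here $\underline w'$ is obtained from the convex combination $w'$ by replacing each point with its underlying action.
3. If $\beta(F)=\kappa^2$, apply (a) with $u'=u+F$, reset $F=0$, and round the new frame.

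It returns $(w,m)$. Thus $|m|\le1$, and $w$ is an explicit convex combination of oracle answers.

**Exploitation: lazy FTPL.** This component proposes points $v_t\in\mathbb R^d$, which need not be feasible. It receives vectors $g_t$ and keeps $U_t=-\sum_{s\le t}g_s$. Let
$$\sigma=\sqrt T,\quad\eta=\frac1{d\sigma},\quad\delta=\frac\sigma d,\quad M=256d^4,\quad\mathcal H=\{H\succeq0:\operatorname{tr}H\le1/\sigma\}.$$
It runs in stages. At the start of a stage, let $U^\circ$ be the current value of $U$. Draw independent standard Gaussians $G_1,\dots,G_M$ and compute the perturbed leaders $o_i=\mathsf O(U^\circ+\sigma G_i)$. Let $\hat p$ be their average, and let $\hat H$ be the Frobenius projection of $\frac1{M\sigma}\sum_io_iG_i^\top$ onto $\mathcal H$. During the stage, propose
$$v_t=\hat p+(\hat H+2\eta I)(U_{t-1}-U^\circ).\tag{4}$$
The stage is *completed* once $|U_t-U^\circ|\ge\delta$. After $8d^4$ completed stages, or from the outset if $T<9d^3$, reset $U^\circ$ once more and propose
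$$v_t=(U_{t-1}-U^\circ)/(2\sqrt{dT})\tag{5}$$
in all remaining rounds.

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Compute $v_t$ by (4) or (5), and let $(w_t,m_t)=\mathrm{Proj}(v_t)$.
> 2. Exploit an action $z_t$ drawn from the convex combination $w_t$.
> 3. Explore $x_t\sim\lambda$, observe $y_t$, and set $g_t=y_tx_t+m_t$.

Adding $m_t$ to the loss is the constraint reduction of Cutkosky and Orabona (2018), who use exact projections. Lemma 3.1(b) is shallow-cut ellipsoidal rounding (Grötschel et al., 1988), implemented by herding (Chen et al., 2010). Projective rescaling against a logarithmic potential goes back to Karmarkar (1984), and the analysis of FTPL by smoothing follows Abernethy et al. (2014). The new step is to rescale by the accumulated unverified inequalities, so that they advance the same potential as the cuts.

### 3.3 Theoretical guarantees

**Theorem 3.2.** *In the adversarial regime with $T\ge9d^3$, Algorithm 1 satisfies*
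$$\mathrm{Reg}(T)\le45\,\gamma\sqrt T,$$
*and makes $O(d^8+d^7\log T)$ oracle calls on every run.*

The proof is in Appendix B. Because exploration does not depend on exploitation, Algorithm 1 can be run in the background while another action is exploited. This allows a switching rule in the spirit of Bubeck and Slivkins (2012).

> **Algorithm 2.** Use phases of lengths $n=2,4,8,\dots$. In each phase:
> 1. Let $\hat z$ minimize the total estimated loss of the previous phase. In the first phase it is arbitrary.
> 2. Start Algorithm 1 with horizon $n$. Follow its exploration and record its choices $z'_t$, but exploit $\hat z$.
> 3. If the sum of $\langle\hat z-z_t',\hat\ell_t\rangle$ within the phase ever exceeds $\sqrt n$, finish the phase with a fresh copy of Algorithm 1 with horizon $n$.

**Theorem 3.3.** *For every $T$, Algorithm 2 makes $O(d^8\log T+d^7\log^2T)$ calls in the first $T$ rounds, and satisfies*
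$$\mathrm{Reg}(T)=\begin{cases}O(\gamma\sqrt T+\gamma d^2)&\text{in the adversarial regime,}\\[2pt] O(\gamma^2/\Delta_{\min}+\gamma d^2)&\text{in the SCA regime.}\end{cases}$$

The proof is in Appendix C. The next two results, proved in Appendix D, show that Theorem 3.2 has the right dependence on $T$ in its number of calls and the right order in its regret.

**Theorem 3.4.** *There is $c>0$ such that the following holds for $d\ge3$ and $T\ge(10d)^8$. Every randomized policy that makes at most $c\,d\log T/\log d$ calls has $\mathrm{Reg}(T)\ge T^{3/4}$ for some finite $\mathcal Z\subset\mathbb B$, some oracle for it, and some environment with $|\ell_t|\le1$. This holds even if $\ell_t$ is revealed after each round.*

**Theorem 3.5.** *For all $\mathcal X$ and $\mathcal Z$,*
$$\liminf_{T\to\infty}\ \inf_{\text{policy}}\ \sup_{\text{environment}}\frac{\mathrm{Reg}(T)}{\sqrt T}\ge\frac{\gamma^*}{\sqrt3}.$$
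*This holds even if the policy knows $\mathcal Z$ and the environment sees only the exploited actions.*

### 3.4 Proof sketch of the regret in the adversarial regime

We use three lemmas, proved in Appendix A. Let $\psi(n)=\sqrt n$ if $n\ge9d^3$, and $\psi(n)=\sqrt{dn}$ otherwise.

**Lemma 3.6 (Surrogate projection).** *Let $\mathcal Z\subset\mathbb B$. On any adaptively chosen inputs $v_1,\dots,v_T$, $\mathrm{Proj}$ makes $O(d^{13/2}\log T)$ calls, and*
$$\sum_{t=1}^T|v_t-w_t|\le2+\sum_{t=1}^T\langle m_t,v_t-z\rangle\qquad\text{for all }z\in\mathrm{conv}\,\mathcal Z.$$

Exact projections onto $\mathrm{conv}\,\mathcal Z$ satisfy this inequality term by term, without the constant. A regret analysis needs only the sum.

**Lemma 3.7 (Lazy FTPL).** *Under (1) and (2), $\mathbb E\big[\sum_{t=1}^T\langle v_t,g_t\rangle+h(U_T)\big]\le8\psi(T)$.*

**Lemma 3.8 (Estimation error).** *Under (1) and (2), let $\nu_t=\hat\ell_t-\ell_t$. For either sign and any $n$ consecutive rounds, $\mathbb E\big[h(\pm\sum_t\nu_t)^2\big]\le25\,\psi(n)^2$.*

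**Proof sketch.** In $\mathrm{Proj}$, the function $u+F$ is one plus the weighted sum of all inequalities $f$ used so far. When $F$ is absorbed into $u$, the potential gains a term linear in $\beta(F)$ and loses a term quadratic in $\alpha(F)$. By (3), the gain dominates. So the potential always rises, and Lemma 3.1(c) leaves room for only $O(d^3\log T)$ updates.

Rule (4) is a linearization of the mean FTPL action, plus an extra response $2\eta I$. The extra response costs $O(\sqrt T)$ overall, and earns order $\sqrt T/d^3$ in every completed stage. After $8d^4$ stages, these earnings cover the $O(\sqrt{dT})$ regret of the oracle-free rule (5). Lemma 3.6 transfers the regret of the proposals to feasible actions, and Lemma 3.8 transfers it from estimated to true losses.

## 4 Other feedback models

Both results of this section are proved in Appendix E.

**Corollary 4.1 (Online convex optimization).** *Let $\mathcal Z\subset\mathbb B$ be convex and compact. Suppose the losses are convex, and the learner observes a subgradient of norm at most one at its own point. A deterministic policy that plays convex combinations of oracle answers has regret at most $2\sqrt T+2$ and makes $O(d^7\log T)$ calls.*

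**Theorem 4.2 (Standard linear bandits).** *Let $\mathcal X=\mathcal Z\subset\mathbb B$ and $|\ell_t|\le1$, and require $x_t=z_t$. There is a policy that makes $O(d^7\log T)$ calls and has $\mathrm{Reg}(T)=O(d^{10}\sqrt T\log^{3/2}T)$ in the adversarial regime.*

## 5 Conclusion

In any fixed dimension $d\ge3$, attaining the optimal order of adversarial regret in decoupled linear bandits takes $\Theta(\log T)$ oracle calls in the worst case. One further logarithm gives an anytime BOBW policy.

We make no claim about practical running time. The powers of $d$ are large, and each round solves nearest-point problems on $O(d^{7/2})$ stored points. It remains open whether about $d\log T$ calls suffice, and whether standard linear bandits admit optimal dependence on $d$ with logarithmically many calls.

## References

- Abernethy, Lee, Sinha, Tewari. Online linear optimization via smoothing. COLT 2014.
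- Auer, Cesa-Bianchi, Freund, Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- Avner, Mannor, Shamir. Decoupling exploration and exploitation in multi-armed bandits. ICML 2012.
- Braun, Guzmán, Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inf. Theory, 2017.
- Bubeck, Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Found. Trends Mach. Learn., 2012.
- Bubeck, Slivkins. The best of both worlds: stochastic and adversarial bandits. COLT 2012.
- Chen, Welling, Smola. Super-samples from kernel herding. UAI 2010.
- Cutkosky, Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT 2018.
- Fiez, Jain, Jamieson, Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS 2019.
- Garber, Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. COLT 2022.
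- Grötschel, Lovász, Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
- Gupta, Hardt, Roth, Ullman. Privately releasing conjunctions and the statistical query barrier. STOC 2011.
- Hazan, Kale. Projection-free online learning. ICML 2012.
- Ito, Hatano, Sumita, Takemura, Fukunaga, Kakimura, Kawarabayashi. Oracle-efficient algorithms for online linear optimization with bandit feedback. NeurIPS 2019.
- Jin, Liu, Luo. Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. NeurIPS 2023.
- Kalai, Vempala. Efficient algorithms for online decision problems. J. Comput. Syst. Sci., 2005.
- Karmarkar. A new polynomial-time algorithm for linear programming. Combinatorica, 1984.
- Katz-Samuels, Jain, Karnin, Jamieson. An empirical process approach to the union bound. NeurIPS 2020.
- Kiefer, Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.
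- Kim, Lee, Oh. Follow-the-Perturbed-Leader for decoupled bandits: best-of-both-worlds and practicality. ICML 2026, arXiv:2510.12152.
- Kim, Vojnović, Oh. Oracle-efficient combinatorial semi-bandits. NeurIPS 2025.
- Lee, Honda, Ito, Kim. Adaptive learning rates with surrogate probability for Follow-the-Perturbed-Leader. arXiv:2606.06043, 2026.
- Maiti, Xu, Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.
- Nemirovski, Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- Rouyer, Seldin. Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. COLT 2020.
- Wagenmaker, Katz-Samuels, Jamieson. Experimental design for regret minimization in linear bandits. AISTATS 2021.
- Wei. Follow the Perturbed Leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.
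- Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

## A Proofs of the lemmas

### A.1 Frame operations (Lemma 3.1)

**(a)** Rotate the components of $B$ so that $a=|a|e_1$, and put $s=\sqrt{b^2-|a|^2}$. Define
$$B'=(|a|u+bB_1,\ sB_2,\ \dots,\ sB_d).$$
On $\mathcal Z^+$ we have $u'\ge0$ and $u'^2-|B'|^2=s^2(u^2-|B|^2)\ge0$. The change of basis has determinant $s^2\cdot s^{d-1}$, as required.

**(b)** Write $\pi(z)=B(z)/u(z)\in\mathbb B$ and $\mu=1/(4d)$. To *probe* a unit vector $e$, maximize $\langle e,B\rangle-2\mu u$ over $\mathcal Z^+$ with one call. Either we find $z$ with $\langle e,\pi(z)\rangle>2\mu$, or the probe *fails*, and $\langle e,\pi\rangle\le2\mu$ on all of $\mathcal Z^+$.

Suppose a probe fails, and rotate so that $e=e_1$. With $\tau=1/(3d)$, every $y=\pi(z)$ satisfies
$$|y|^2+\tau(y_1+1)(y_1-2\mu)\le1.$$
Completing the square with $c=\tau(1-2\mu)/(2+2\tau)$ gives
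$$(1+\tau)(y_1+c)^2+\sum_{i\ge2}y_i^2\le\rho^2:=1+2\mu\tau+\tau^2/4.$$
Hence $B'=\rho^{-1}\big(\sqrt{1+\tau}\,(B_1+cu),B_2,\dots,B_d\big)$ defines a frame. The potential rises by
$$\tfrac12\log(1+\tau)-\tfrac d2\log\rho^2\ge\tfrac12\Big(\frac\tau2-\frac{3d\tau^2}4\Big)=\frac1{24d}.$$

We now specify the probes, stopping if one fails. For each of the $2d$ targets $q=\pm\mu e_i$, start from $R_0=0$ and make $k=\lceil80d^{5/2}\rceil$ probes. Probe $j+1$ uses $e=-R_j/|R_j|$, or any unit vector if $R_j=0$. Add its answer $z$ to $S$ and set $R_{j+1}=R_j+\pi(z)-q$. Since $\langle e,\pi(z)-q\rangle\ge\mu$ and $|\pi(z)-q|\le2$,
$$|R_{j+1}|^2\le|R_j|^2-2\mu|R_j|+4.$$
The norm does not increase when $|R_j|\ge2/\mu$, and it never increases by more than $2$. So $|R_k|\le2/\mu+2\le10d$. The average $\bar y_q$ of the $k$ images therefore satisfies $|\bar y_q-q|\le10d/k\le\kappa$.

Let $F=\beta u+\langle\alpha,B\rangle$ be nonnegative on $S$. Dividing by $u$ and averaging gives $\beta+\langle\alpha,\bar y_q\rangle\ge0$ for every target. Some target has $\langle\alpha,q\rangle\le-\mu|\alpha|/\sqrt d=-2\kappa|\alpha|$. Hence $\beta\ge\kappa|\alpha|$.

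**(c)** Fix $z\in\mathcal Z$. Column operations replace the constant column of the coefficient matrix by $(u(z),B(z))$, which has norm at most $\sqrt2U$. Evaluating at $z\pm e_i/T$ shows that each other column has norm at most $\sqrt2UT$. Hadamard's inequality gives the claim. ∎

### A.2 Surrogate projection (Lemma 3.6)

Each $f$ is nonnegative on the current list, by the optimality condition for the nearest point. So $F\ge0$ on $S$. Since $\beta(F)\le\kappa^2$, (3) gives $\beta(F)\ge0$ and $|\alpha(F)|\le\kappa$. At all times, therefore,
$$u+F\ge(1-\kappa)u\ge0\quad\text{on }\mathcal Z^+.\tag{6}$$

In step 3, Lemma 3.1(a) applies with
$$b^2-|a|^2\ge(1+\kappa^2)^2-\kappa^2\ge1+\kappa^2.$$
The potential rises by at least $d\kappa^2/4=1/(256d^2)$. The updates made during rounding raise it by more.

Rounding does not change $u$. Hence $u+F=1+\sum sf$, where the sum runs over all executions of step 2 so far. The weights $s$ total at most $T$, and $|f|\le4$ on $\mathcal Z^+$, so $u\le5T$ there. The initial potential is $-d\log2$. By Lemma 3.1(c), the frame is updated at most
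$$256d^2(d+1)\log(20T^2)$$
times. Every pass through the loop either updates the frame or exhausts $\omega$, so the loop terminates. At most $N$ calls are made initially and after each update, which gives the count.

For any $z$, each pass satisfies
$$|v-\underline w'|\le|v-w'|+1/T=\langle m',v-z\rangle-f(z)+1/T.$$
Multiply by $s$, sum over all passes, and use convexity of the norm within each round. By (6), $\sum sf(z)\ge-1$ on $\mathrm{conv}\,\mathcal Z$, which proves the inequality. ∎

### A.3 Lazy FTPL (Lemma 3.7)

For $\sigma>0$, let $\Phi(U)=\mathbb Eh(U+\sigma G)$. By (1), $h$ is convex, nonnegative and $1$-Lipschitz, and $\Phi(0)\le\sigma$. Jensen's inequality gives $h\le\Phi$. The oracle is the gradient of $h$ almost everywhere, so Gaussian integration by parts gives
$$\nabla\Phi(U)=\mathbb E\,o,\qquad\nabla^2\Phi(U)=\sigma^{-1}\mathbb E[oG^\top],\qquad\text{where }o=\mathsf O(U+\sigma G).$$
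Since $\Phi$ is convex and $\langle o,G\rangle\le h(G)$, we have $\nabla^2\Phi(U)\in\mathcal H$. The third derivative along a unit vector $e$ is $\sigma^{-2}\mathbb E[\langle o,e\rangle(\langle G,e\rangle^2-1)]$, which is at most $\sqrt2/\sigma^2$ in absolute value. Thus
$$\Phi(U+D)\le\Phi(U)+\langle\nabla\Phi(U),D\rangle+\tfrac12D^\top\nabla^2\Phi(U)D+\frac{|D|^3}{4\sigma^2}.\tag{7}$$

By (2), $|g_t|\le3\sqrt d$ and $\mathbb E_tg_tg_t^\top\preceq4I$. Consider a block of rounds that starts at $U^\circ$ and uses $v_t=p+P(U_{t-1}-U^\circ)$ with $P$ symmetric. If the final displacement is $D$, telescoping gives
$$\sum_t\langle v_t,g_t\rangle=-\langle p,D\rangle-\tfrac12D^\top PD+\tfrac12\sum_tg_t^\top Pg_t.\tag{8}$$

*Rule (5).* Apply (8) with $p=0$ and $P=I/(2\sqrt{dT})$, and maximize over $|D|$:
$$\sum_t\langle v_t,g_t\rangle+|D|\le\sqrt{dT}+\frac{\sum_t|g_t|^2}{4\sqrt{dT}}.\tag{9}$$
Given the history before the block, the right side has expectation at most $2\sqrt{dT}$. This settles the case $T<9d^3$.

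*Rule (4).* Now let $T\ge9d^3$. Then $|g_t|\le\delta$, so every stage has $|D|\le2\delta$, and the cubic term in (7) is at most $\eta|D|^2/2$. Adding (7) and (8) with $P=\hat H+2\eta I$ gives
$$\sum_t\langle v_t,g_t\rangle+\Phi(U^\circ+D)-\Phi(U^\circ)\le\tfrac12\sum_tg_t^\top Pg_t-\frac\eta2|D|^2+\mathrm{err},\tag{10}$$
where
$$\mathrm{err}=2\delta\,|\hat p-\nabla\Phi(U^\circ)|+2\delta^2\,\|\hat H-\nabla^2\Phi(U^\circ)\|_F.$$

Put $a=\sigma/(4d^3)$. Projection onto $\mathcal H$ does not increase the error of the Hessian estimate. Hence, given the history before the stage,
$$\mathbb E[\mathrm{err}]\le\frac{2\delta}{\sqrt M}+\frac{2\delta^2\sqrt d}{\sigma\sqrt M}\le\frac{4\delta}{\sqrt M}=a.$$
A completed stage has $\eta|D|^2/2\ge2a$. Also $\mathbb E_t[g_t^\top Pg_t]\le4\operatorname{tr}P\le12/\sigma$.

Let $J$ be the number of completed stages, so that at most $J+1$ stages start. Sum (10) over the stages. If rule (5) is used, add (9) and note that $h(U_T)\le\Phi(U^\circ)+|D|$ for that block. We obtain
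$$\mathbb E\Big[\sum_{t=1}^T\langle v_t,g_t\rangle+h(U_T)\Big]\le\sigma+6\sigma+a(\mathbb EJ+1)-2a\,\mathbb EJ+2\sqrt d\,\sigma\,\mathbb P(J=8d^4).$$
Since $a\,\mathbb EJ\ge2d\sigma\,\mathbb P(J=8d^4)$, the right side is at most $8\sigma$. ∎

### A.4 Estimation error (Lemma 3.8)

The $\nu_t$ are martingale differences with $\mathbb E_t\nu_t\nu_t^\top\preceq I$ and $|\nu_t|\le3\sqrt d$. The same holds for $-\nu_t$. If $n<9d^3$, the claim follows from $0\le h\le|\cdot|$.

Otherwise take $\sigma=\sqrt n\ge3d^{3/2}$, and let $\xi_t$ be the increments of $\Phi$ along the partial sums of the $\nu_t$. By (7),
$$\mathbb E_t\xi_t\le\frac1{2\sigma}+\frac{3d^{3/2}}{4\sigma^2}\le\frac1\sigma.$$
The Hessian has norm at most $1/\sigma$, so $\xi_t$ differs from its linear part by at most $|\nu_t|^2/(2\sigma)\le3/2$. The linear part has conditional second moment at most one. Hence $\mathbb E_t\xi_t^2\le25/4$. Finally,
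$$0\le h\Big(\sum_t\nu_t\Big)\le2\sigma+\sum_t(\xi_t-\mathbb E_t\xi_t),$$
and the right side has $L^2$ norm at most $9\sigma/2$. ∎

## B Regret in the adversarial regime (Theorem 3.2)

By $|\ell_t|\le1$ and Lemma 3.6, every $z\in\mathcal Z$ satisfies
$$\begin{aligned}\sum_t\langle w_t-z,\ell_t\rangle&\le\sum_t\langle v_t-z,\ell_t\rangle+\sum_t|v_t-w_t|\\&\le2+\sum_t\langle v_t-z,g_t-\nu_t\rangle\\&\le2+\sum_t\langle v_t,g_t\rangle+h(U_T)-\sum_t\langle v_t,\nu_t\rangle+h\Big(\sum_t\nu_t\Big).\end{aligned}$$
The last line does not depend on $z$. We have $\mathbb E_tz_t=w_t$ and $\mathbb E_t\langle v_t,\nu_t\rangle=0$. Lemmas 3.7 and 3.8 now bound the normalized regret by
$$2+8\psi(T)+5\psi(T)\le15\psi(T).\tag{11}$$
Multiplying by $3\gamma$ gives the stated bound. Lazy FTPL makes at most $8d^4M=O(d^8)$ calls, and Lemma 3.6 counts the rest. ∎

Bound (11) also holds up to any stopping time at most $T$, since the environment may set all later losses to zero.

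## C Regret in both regimes (Theorem 3.3)

There are $O(\log T)$ phases, each using at most two copies of Algorithm 1. This gives the number of calls. We work in the normalization (1) and cut the last phase at round $T$.

**Adversarial regime.** In a phase of length $n$, let $X_t=\langle\hat z-z'_t,\hat\ell_t\rangle$, so that $|X_t|\le\sqrt{2d}$. Let $\tau$ be the last round in which the rule of step 2 is used. By optional stopping,
$$\mathbb E\sum_{t\le\tau}\langle\hat z-z'_t,\ell_t\rangle=\mathbb E\sum_{t\le\tau}X_t\le\sqrt n+\sqrt{2d}\le3\psi(n).$$
Apply (11) to the background copy up to $\tau$, and to the fresh copy after $\tau$. The regret of the phase is then at most $33\psi(n)$, conditionally on the preceding history. The sum over phases is $O(\sqrt T+d^2)$.

**SCA regime.** Let $\Delta=\Delta_{\min}/(3\gamma)$ be the normalized gap, and let $\theta=\min\{\Delta,1/\sqrt{2d}\}$. Phases with $n<18d^3$ contribute $O(d^2)$ in total. Consider a longer phase.

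If $\hat z\ne z^*$, then $n\Delta/2\le h(\sum\nu_t)+h(-\sum\nu_t)$, with sums over the previous phase. By Lemma 3.8 and Markov's inequality, this has probability at most $200/(n\Delta^2)$. The conditional regret of the phase is at most $33\sqrt n$.

If $\hat z=z^*$, regret is incurred only after a switch, and its conditional expectation is then at most $15\sqrt n$. When $z'_t=z^*$, we have $X_t=0$. Given any other $z'_t$, the variable $X_t$ has mean at most $-\Delta$ and second moment at most one. Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that $\mathbb E_te^{\theta X_t}\le1$. By the maximal inequality for nonnegative supermartingales, a switch has probability at most $e^{-\theta\sqrt n}\le1/(n\theta^2)$.

The phase therefore contributes at most $C\sqrt n\min\{1,1/(n\theta^2)\}$. The sum over dyadic $n$ is $O(1/\theta)=O(1/\Delta+\sqrt d)$. Multiplying by $3\gamma$ completes both parts. ∎

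## D Lower bounds

Both proofs use projected online gradient ascent. On a ball of radius $R$, with linear gains of norm at most $L$, it has regret at most $RL\sqrt T$ on every sequence (Zinkevich, 2003).

### D.1 Oracle calls (Theorem 3.4)

The construction adapts the nested intervals used in lower bounds for convex optimization (Nemirovski and Yudin, 1983; Braun et al., 2017).

**The sets.** Use $k=\lfloor d/3\rfloor$ blocks of three coordinates, and let $J=\lfloor\frac18\log_{30}T\rfloor\ge1$. Each block has $J$ independent uniform digits in $\{1,\dots,8\}$. They define intervals $W_j=[a_j,b_j]$ as follows. We set $W_0=[0,1]$, divide $W_{j-1}$ into tenths numbered $0,\dots,9$, and let digit $j$ select $W_j$.

Each block contributes the following points, which are zero outside the block:
$$\tfrac12(1,\,3^{-j},\,3^{-j}b_j)\ \text{ and }\ \tfrac12(1,\,-3^{-j},\,-3^{-j}a_j)\quad\text{at level }0\le j<J,$$
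and $\frac12(1,0,0)$ at level $J$. Let $\mathcal Z$ consist of all these points. After negating queries, we may take the oracle to minimize. It breaks ties by lowest level, and then by a fixed order of blocks and signs.

**A deep answer needs an accurate query.** Suppose the answer has level $j\ge3$, and the query equals $(c_0,c_1,c_2)$ on its block. We claim that $c_2>0$ and $v:=-c_1/c_2\in W_{j-2}$.

Within the block, the oracle picks a level of largest score. Level $J$ has score zero, and level $l<J$ has score
$$3^{-l}\max\{-c_1-c_2b_l,\ c_1+c_2a_l\}.$$
If $c_2\le0$, this equals $3^{-l}\max_{x\in W_l}|c_1+c_2x|$, so level $0$ wins. Suppose instead that $c_2>0$ and $v\notin W_{j-2}$. For $j-2\le l<J$, the score is $c_23^{-l}\,\mathrm{dist}(v,W_l)$. The distance to $W_{j-1}$ is at least the length of $W_{j-1}$, so $\mathrm{dist}(v,W_j)\le2\,\mathrm{dist}(v,W_{j-1})$. Level $j-1$ then strictly beats level $j$. This proves the claim.

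Since $W_{j-2}$ lies in the interior of $W_{j-3}$, the query and the level determine the first $j-3$ digits.

**The environment.** Let $w$ be the average of the $k$ points at level $J$. It does not depend on the digits. Generate $\ell_t$ by gradient ascent on $\mathbb B$ with gains $\langle\cdot,z_t-w\rangle$. If $\bar z$ is the average exploited action, then
$$\mathrm{Reg}(T)\ge T\,\mathbb E|\bar z-w|-2\sqrt T.\tag{12}$$

**Encoding.** Fix the random seed of a policy that makes at most $Q$ calls. A decoder can replay the game from the oracle answers, since the losses depend only on the policy's actions. Suppose it knows $D_i$ digits of block $i$, and hence all points of that block up to level $D_i$.

If an answer is a known point, write the bit $0$. The decoder recovers it as the best known point. Otherwise write $1$, the block $i$, the sign, the increment $j-D_i$ in unary, and the last $\min\{j,3\}$ of the first $j$ digits. By the claim, the decoder recovers all $j$ digits and the answer. The total length is at most
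$$Q(\lceil\log_2k\rceil+11)+kJ,$$
which is at most $2kJ$ if $c$ is small enough.

If all $k$ points at level $J$ are returned, the code determines all the digits. So this happens for at most $2^{2kJ}$ of the $2^{3kJ}$ digit choices. With probability at least $1/2$, some block never has its level-$J$ point returned.

For such a block, take $v\in W_J$, and let $\phi$ equal $(-30^{-J},-v,1)$ on the block and zero elsewhere. For $l<J$, the point $v$ is at distance at least $10^{-J}$ from both ends of $W_l$. So $\langle\phi,z\rangle\ge0$ for every returned $z$. On the other hand, $\langle\phi,w\rangle=-30^{-J}/(2k)$ and $|\phi|\le2$. Hence $|\bar z-w|\ge30^{-J}/(4k)$. By (12), the regret averaged over the digits is at least
$$T^{7/8}/(8k)-2\sqrt T\ge T^{3/4}.\qquad∎$$

### D.2 Regret (Theorem 3.5)

We turn a policy into an estimator that is accurate for all actions at once. This is similar in spirit to the reduction from query release to agnostic learning of Gupta et al. (2011).

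Choose coordinates in which some design has matrix $I$. Define the seminorm $\|c\|_{\mathcal Z}=h(c)+h(-c)$. In this proof, constants may depend on $\mathcal X$ and $\mathcal Z$, but not on the policy, $T$, or the radius $R\ge1$.

Draw a standard Gaussian vector $\zeta$ conditioned on $|\zeta|\le R$. Run two copies of the policy with independent seeds. The first faces $\ell_t=(\zeta+b_t)/\sqrt T$ and the second faces $-\ell_t$. Here $b_t$ is generated by gradient ascent on $R\mathbb B$ with gains $\langle\cdot,z_t^1-z_t^2\rangle$. Feedback takes values $\pm1$, which is possible for large $T$. Each copy faces a valid environment, which simulates the other copy and sees only exploited actions.

Comparing gradient ascent with the point $-\zeta$ gives $\sum_t\langle z_t^1-z_t^2,\ell_t\rangle\ge-CR$. With $\bar b=\frac1T\sum_tb_t$, the two regrets satisfy
$$\mathrm{Reg}^1(T)+\mathrm{Reg}^2(T)\ge\sqrt T\,\mathbb E\|\zeta+\bar b\|_{\mathcal Z}-CR.\tag{13}$$

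Negate the feedback of the second copy, and index all $2T$ observations by $i$. Write $b_{(i)}$ for the corresponding value of $b_t$, which is determined by the joint history. The likelihood of $\zeta$ is proportional to
$$\prod_i\big(1+y_i\langle x_i,\zeta+b_{(i)}\rangle/\sqrt T\big).$$
Expand its logarithm to second order, using $y_i^2=1$. Up to a term free of $\zeta$ and a uniform error $O(R^3/\sqrt T)$, it equals $\langle s,\zeta\rangle-\frac12\zeta^\top V\zeta$, where
$$V=\frac1T\sum_ix_ix_i^\top,\qquad s=\frac1{\sqrt T}\sum_ix_i\Big(y_i-\frac{\langle x_i,b_{(i)}\rangle}{\sqrt T}\Big).$$
Put $\Sigma=(I+V)^{-1}$ and $\mu=\Sigma s$. On $R\mathbb B$, the posterior density is therefore at least $1-o(1)$ times the density of $\mathcal N(\mu,\Sigma)$, as $T\to\infty$ with $R$ fixed.

The vector $s-V\zeta$ is a martingale sum with second moment at most $C$. Hence $\mathbb E|\mu|\le C$, and $|\mu|\le R/2$ with probability at least $1-C/R$. On this event, with $G'\sim\mathcal N(0,\Sigma)$, the posterior expectation of $\|\zeta+\bar b\|_{\mathcal Z}$ is at least $1-o(1)$ times
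$$\mathbb E\big[\|\mu+\bar b+G'\|_{\mathcal Z}\,\mathbf 1_{|G'|\le R/2}\big]\ge\mathbb E\big[\|G'\|_{\mathcal Z}\,\mathbf 1_{|G'|\le R/2}\big]\ge\frac{2\gamma^*}{\sqrt3}-\frac CR.$$
The first inequality uses the symmetry of $G'$ and the triangle inequality. The second uses $\Sigma\preceq I$ and the fact that $(I+V)/3$ is the matrix of a design. Insert this in (13), let $T\to\infty$, and then let $R\to\infty$. ∎

## E Proofs for other feedback models

### E.1 Online convex optimization (Corollary 4.1)

Let $(w_t,m_t)=\mathrm{Proj}(v_t)$, play $w_t$, and let $\ell_t$ be the observed subgradient. Set $g_t=\ell_t+m_t$ and $v_t=-\sum_{s<t}g_s/(2\sqrt T)$. By convexity and Lemma 3.6, the regret against $z$ is at most $2+\sum_t\langle v_t-z,g_t\rangle$. By (8), with $|g_t|\le2$ and $|z|\le1$, the sum is at most $2\sqrt T$. ∎

### E.2 Standard linear bandits (Theorem 4.2)

We use Exp3.P (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Chapter 3). On $N$ arms with adaptively chosen losses in $[-1,1]$, its realized regret is at most $C\sqrt{NT\log(N/\delta)}$ with probability at least $1-\delta$.

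Put $\epsilon=\kappa^3/8$, $\Lambda=\log(NT)$ and $r=C_0\epsilon^{-1}\sqrt{NT\Lambda}$, for a large constant $C_0$. If $r>T$, the theorem is trivial. We may thus assume $r\le T$, which implies $d\le N\Lambda\le T$.

**The policy.** Start from the frame $(1,z/2)$. Each epoch begins by rounding the frame, which gives a list $S$. Playing a point of $S$ means playing its underlying action. This changes a cumulative loss by at most one.

Regard $r$ as a constant function. If $\beta(r)\ge\kappa^2$, take $r'\le r$ with $\beta(r')=\kappa^2$, apply Lemma 3.1(a) with $u'=u+r'$, and end the epoch without playing. Otherwise (3) gives $r\le(\kappa^2+\kappa)u\le u/4$ on $\mathcal Z^+$, and play begins.

In each round, *test* the entry $z\in S$ with probability $p(z)=r/(8Nu(z))$, that is, play it. These probabilities sum to some $P\le1/8$. With the remaining probability, follow a copy of Exp3.P on $S$, which is restarted in each epoch and updated only in its own rounds.

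With sums over the current epoch up to round $t$, define
$$F_t(z)=r+\sum_s\langle z-z_s,\ell_s\rangle,\qquad\hat F_t(z)=r+\sum_sy_s\Big(\frac{\mathbf 1[\text{round }s\text{ tests }z]}{p(z)}-1\Big).$$
After each round, find by linear programming an affine $\tilde F_t$ with
$$\tilde F_t\ge0\quad\text{and}\quad|\tilde F_t-\hat F_t|\le\epsilon u\qquad\text{on }S.$$
At the start of the epoch, this function is the constant $r$. The epoch ends once $\beta(\tilde F_t)\ge\kappa^2$. Let $\tilde F$ then be the convex combination of $\tilde F_{t-1}$ and $\tilde F_t$ with $\beta(\tilde F)=\kappa^2$, and apply Lemma 3.1(a) with
$$u'=(1-\kappa^2/4)u+\tilde F.$$
By (3), $b^2-|a|^2\ge1+\kappa^2/2$. So every frame update raises the potential by at least $1/(512d^2)$.

If a linear program is infeasible, or the number of updates exceeds the bound $j_{\max}$ below, the policy repeats a known action until the end.

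**Concentration.** In each epoch, with conditional probability at least $1-T^{-2}$, the following hold for all its rounds $t$ and all $z\in S$:
$$|\hat F_t(z)-F_t(z)|\le C\Big(\sqrt{\frac{T\Lambda}{p(z)}}+\frac\Lambda{p(z)}\Big)\le\epsilon u(z),\tag{14}$$
$$(1-P)\big(r-F_t(z)\big)\le\sum_{z'\in S}p(z')\big(F_t(z')-r\big)+C\sqrt{NT\Lambda}.\tag{15}$$
The first inequality in (14) is Freedman's inequality with a union bound. The second uses $u\ge r$ and the choice of $r$.

For (15), apply the Exp3.P guarantee to each prefix of its rounds, padding with zero losses. By Azuma's inequality, we may pass from observations to their means. The learner's loss is thus at most $C\sqrt{NT\Lambda}$ plus the loss of playing $z$ in all rounds that are not tests. In round $s$, that modified play has conditional mean loss
$$\sum_{z'}p(z')\langle z',\ell_s\rangle+(1-P)\langle z,\ell_s\rangle.$$
A second use of Azuma's inequality and a rearrangement give (15).

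At most $T$ epochs involve play. We may therefore assume (14) and (15) throughout, at a cost of at most $2$ in expected regret.

**Feasibility.** If the epoch has not ended by round $t-1$, then $\tilde F_{t-1}\le u/4$ by (3). Since $|F_t-F_{t-1}|\le3$ on $\mathcal Z^+$, we get $F_t\le u/4+2\epsilon u+3\le u$ on $S$. The right side of (15) is then at most $r/8+C\sqrt{NT\Lambda}\le7r/8$. Hence $F_t\ge0$ on $S$, and $F_t$ itself is feasible.

Let $(\beta,\alpha)$ be the coordinates of $\tilde F_t-F_t$. Applying (3) to $2\epsilon u\pm(\tilde F_t-F_t)$ gives $|\beta|+\kappa|\alpha|\le2\epsilon$. Consequently,
$$|\tilde F_t-F_t|\le2\epsilon u/\kappa=\kappa^2u/4\quad\text{on all of }\mathcal Z^+.\tag{16}$$

**Regret and calls.** By (16), an epoch with play that ends at round $t$ has $u'\le u+F_t+3$ on $\mathcal Z^+$. An epoch without play has $u'\le u+r$. Thus, if the $j$th update occurs after round $t$,
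$$0\le u(z)\le1+j(r+3)+\sum_{s\le t}\langle z-z_s,\ell_s\rangle\le4(j+1)T\qquad\text{for }z\in\mathcal Z^+.\tag{17}$$
Lemma 3.1(c) gives $j/(512d^2)\le(d+1)\log(16(j+1)T^2)$. Hence $j\le j_{\max}$ for some $j_{\max}=O(d^3\log T)$, and the policy makes $O(Nj_{\max})=O(d^7\log T)$ calls.

In an unfinished last epoch, (3) and (16) give $u+F_T\ge0$ on $\mathcal Z^+$. Together with (17), this bounds the regret against every $z\in\mathcal Z$ by
$$1+(j_{\max}+1)(r+3)=O\big(d^{10}\sqrt T\log^{3/2}T\big).\qquad∎$$
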